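# A SHORT PROOF OF THE UNIQUENESS OF OPTIMAL PARTITIONS FOR LOG-CONCAVE DENSITIES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Mease and Nair (2006) showed that the equations for an optimal partition of a univariate distribution have at most one solution if the density is log-concave and the loss is convex and vanishes only at zero. The loss need not be symmetric, smooth or strictly convex. This article gives a short, direct proof. If there were two solutions, the largest displacement between them would pass from each point to its neighbors, and would therefore reach the ends of the support, which do not move. No results on stochastic ordering or on the monotonicity of conditional minimizers are needed. Unbounded supports are also covered, provided the expected loss is finite.

*Key words and phrases:* Likelihood ratio, log-concavity, maximum principle, quantization.

## 1. The Partitioning Problem

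Quantization, stratification and selective assembly all call for replacing a continuous random variable by one with finitely many values. Let $X$ have a density $f$ that is positive on an interval $(x_0,x_M)$ and zero outside it, where $-\infty\le x_0<x_M\le\infty$. For a given $M\ge2$, cut points $x_1<\cdots<x_{M-1}$ divide this interval into $M$ cells, and the $m$th cell is represented by a level $d_m$. Errors are measured by a convex function $L:\mathbb R\to[0,\infty)$ that vanishes at $0$ and nowhere else. The expected loss is

$$\sum_{m=1}^M R_m(d_m),\qquad\text{where}\quad R_m(u)=\int_{x_{m-1}}^{x_m}L(x-u)f(x)\,dx. \tag{1}$$

At a minimum of (1), each level is best for its cell, and each cut point is served equally well by the two adjacent levels:

$$R_m(d_m)=\min_u R_m(u),\qquad 1\le m\le M, \tag{2}$$

$$L(x_m-d_m)=L(x_m-d_{m+1}),\qquad 1\le m\le M-1. \tag{3}$$

These are the equations between which the algorithm of Lloyd (1982) alternates, and in general they can have several solutions. Mease and Nair (2006, Proposition 2) proved that there is at most one when $\log f$ is concave on $(x_0,x_M)$, a condition they also call the increasing likelihood ratio property. They wrote out the argument for finite endpoints and remarked that it carries over to infinite ones.

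In this article we give a simpler proof that covers both cases. Section 2 records the elementary facts used, and Section 3 gives the proof and relates it to earlier work. In those sections we assume that $\mathrm EL(X-u)<\infty$ for every $u$, which is automatic when the support is bounded. Section 4 shows that finiteness of (1) is enough, and that convexity can be relaxed when the support is bounded.

## 2. First-Order Conditions and Likelihood Ratios

The loss $L$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Its derivative $L'(z)$ exists outside a countable set and has the sign of $z$. For $0<|t|\le1$, convexity bounds $|L(z+t)-L(z)|/|t|$ by $L(z-1)+L(z+1)$. We may therefore differentiate $R_m$ under the integral sign, and (2) gives

$$\int_{x_{m-1}}^{x_m}L'(x-d_m)f(x)\,dx=0. \tag{4}$$

The integrand must change sign, so each level lies inside its cell. A solution thus forms a chain

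$$x_0<d_1<x_1<d_2<\cdots<x_{M-1}<d_M<x_M. \tag{5}$$

The increment of a concave function over an interval of fixed length cannot increase as the interval moves to the right. Hence, if $f$ is log-concave, $d<e$, and $d$, $e$, $d+z$, $e+z$ all lie in $(x_0,x_M)$, then

$$\frac{f(d+z)}{f(d)}\ge\frac{f(e+z)}{f(e)}\quad\text{for }z>0,\qquad \frac{f(d+z)}{f(d)}\le\frac{f(e+z)}{f(e)}\quad\text{for }z<0. \tag{6}$$

## 3. Uniqueness Under Log-Concavity

**Proposition 1.** *Let $f$ be log-concave, let $L\ge0$ be convex with $0$ as its only zero, and suppose $\mathrm EL(X-u)<\infty$ for all $u$. Then* (2) *and* (3) *have at most one solution.*

**Proof.** Suppose there are two distinct solutions, one with cut points $x_m$ and levels $d_m$, the other with cut points $y_m$ and levels $e_m$. Put $y_0=x_0$ and $y_M=x_M$. Let $\delta$ be the largest of the differences $y_m-x_m$ $(0<m<M)$ and $e_m-d_m$ $(1\le m\le M)$. Interchanging the solutions if necessary, we have $\delta>0$, and

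$$y_m\le x_m+\delta\quad(0\le m\le M),\qquad e_m\le d_m+\delta\quad(1\le m\le M), \tag{7}$$

where $\pm\infty+\delta=\pm\infty$. Call $x_m$ or $d_m$ *tight* if its inequality in (7) is an equality. We show that both neighbors of a tight interior point of the chain (5) are tight.

*Suppose a cut point $x_m$ is tight, $0<m<M$.* Then $0<x_m-d_m\le y_m-e_m$ and $x_m-d_{m+1}\le y_m-e_{m+1}<0$. Using (3) for the second solution,

$$L(x_m-d_m)\le L(y_m-e_m)=L(y_m-e_{m+1})\le L(x_m-d_{m+1}).$$

The outer terms are equal by (3) for the first solution. Since $L$ is strictly monotone on each side of $0$, both $d_m$ and $d_{m+1}$ are tight.

*Suppose a level $d_m$ is tight.* Define

$$p(z)=\frac{f(d_m+z)}{f(d_m)}\ \text{ on }(x_{m-1}-d_m,\;x_m-d_m),\qquad q(z)=\frac{f(e_m+z)}{f(e_m)}\ \text{ on }(y_{m-1}-e_m,\;y_m-e_m),$$

and let each function be zero outside its interval. Both intervals contain $0$, and by (7) each endpoint of the second is at most the corresponding endpoint of the first. Together with (6), this gives $p\ge q$ for $z>0$ and $p\le q$ for $z<0$. Hence

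$$L'(z)\{p(z)-q(z)\}\ge0\quad\text{almost everywhere}. \tag{8}$$

By (4), the integral of this function is zero, so $p=q$ almost everywhere. In particular the two intervals coincide, which says that $x_{m-1}$ and $x_m$ are tight.

Some interior point of (5) is tight by the choice of $\delta$, so every point is. Thus $x_0=x_0+\delta$ and $x_M=x_M+\delta$, a contradiction if either endpoint is finite.

If both endpoints are infinite, the ratio $f(x+\delta)/f(x)$ is continuous on $\mathbb R$, since $\log f$ is finite and concave. It is constant on each cell because $p=q$ almost everywhere. Therefore $f(x+\delta)=cf(x)$ for a single constant $c$ and all $x$. Integrating gives $c=1$, but a density cannot be periodic. ∎

The uniqueness question has a long history. Fleischer (1964) treated squared loss under strict log-concavity, and Trushkin (1982, 1984) and Kieffer (1983) treated symmetric convex losses. Another approach, due to Lamberton and Pagès (1996), shows from the Hessian that every critical point is a strict local minimum and then applies a mountain pass lemma. Jourdain and Pagès (2021) carry this out for the related problem of dual quantization.

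The shortest earlier proof we know is that of Mease and Nair (2006). It draws two results from the literature: the stochastic ordering of the truncations of a log-concave distribution, and the strict convexity of the risk within a cell. A quantile argument then shows that stochastic ordering is inherited by the minimizers. This leads to a three-part lemma on how the best level varies with the ends of its cell, and an induction carries strict inequalities on positions, widths and offsets from one cell to the next.

The proof above also compares two solutions cell by cell, but it does so only where the displacement is largest. There the cell boundaries and the likelihood ratio act in the same direction, so the pointwise inequality (8) holds. That one inequality replaces the two quoted results, the quantile argument and the lemma. We never study the best level as a function of its cell, nor do we need to know beforehand that it is unique.

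Both devices in the proof are classical. Passing a maximum from a point to its neighbors is the discrete strong maximum principle. Its linear form, applied to an eigenvector, underlies the Hessian approach (see Jourdain and Pagès (2021, Proposition 2.4)). Applying it to one solution and a translate of another is the idea of the sliding method of Berestycki and Nirenberg (1991). Normalizing two densities at the point where an integrand changes sign is the standard monotone likelihood ratio argument of Karlin and Rubin (1956). The contribution here is to combine these and apply them directly to (3) and (4).

## 4. Weaker Conditions on the Loss

The two extensions below are not needed for Proposition 1. In both, $f$ is still log-concave.

### A. Finite expected loss

For an unbounded support and a rapidly growing convex $L$, the quantity $\mathrm EL(X-u)$ may be finite for only some $u$. It remains true that *at most one solution of* (2) *and* (3) *has finite expected loss* (1).

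Consider such a solution, and suppose $R_m(d_m+s)<\infty$ for some $s>0$. As $t$ decreases from $s$ to $0$, the quotient $\{L(x-d_m-t)-L(x-d_m)\}/t$ decreases to $-L'(x-d_m)$ for almost every $x$. Its integral against $f$ over the cell is finite, and is nonnegative by (2). By monotone convergence, the integral in (4) converges absolutely and is at most $0$. Likewise, it converges absolutely and is at least $0$ if $R_m(d_m-s)<\infty$ for some $s>0$.

These one-sided conditions suffice in the two places where (4) was used. First, if $d_m\le x_{m-1}$, then $L(x-d_m-1)\le L(x-d_m)+L(-1)$ on the cell, so $R_m(d_m+1)<\infty$. The integral in (4) is then at most $0$ although its integrand is positive, which is impossible. The case $d_m\ge x_m$ is symmetric, so (5) holds.

Second, suppose $d_m$ is tight. The $m$th cells of the two solutions differ by a bounded set, so each has finite risk at both $d_m$ and $e_m=d_m+\delta$. Hence $\int L'p\le0\le\int L'q$, and (8) again forces $p=q$ almost everywhere. The rest of the proof is unchanged.

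### B. Nonconvex loss on a bounded support

Convexity served only to give (4), the sign of $L'$, and the monotonicity of $L$ on each side of $0$. *If the support is bounded, the conclusion of Proposition 1 holds for every locally absolutely continuous $L$ with $zL'(z)>0$ almost everywhere.*

Only (4) needs to be checked. Let $g$ equal $f$ on the $m$th cell and zero elsewhere. Then $g$ is bounded, has bounded support, and is continuous except at two points at most. By dominated convergence, $G(s)=\int L'(z)g(z+s)\,dz$ is continuous. Fubini's theorem gives $R_m(v)-R_m(u)=-\int_u^vG(s)\,ds$, so (2) implies $G(d_m)=0$, which is (4). Examples are $L(z)=|z|^r$ with $0<r<1$, and the bounded loss $L(z)=1-e^{-z^2}$.
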